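# Collaborative Signal Temporal Logic Tasks with Acyclic Dependencies: A Short Proof of Contract Satisfaction via a Comparison Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Liu, Saoud, and Dimarogonas that a distributed prescribed performance controller enforces assume-guarantee contracts encoding collaborative signal temporal logic (STL) tasks. The agents are control affine with input matrices of full row rank, the task dependencies are acyclic, and the state starts in a bounded prescribed region. On the closure of that region, each robustness function has a nonzero gradient in its own agent's state. We first construct, agent by agent, a comparison input that holds all normalized errors constant. Completing one square then shows that the actual controller cannot let the state reach the boundary in finite time. This holds for every continuous coupling input, so the local and global contracts follow without assume-guarantee reasoning. Two examples clarify the role of the gradient condition.

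**Index Terms.** Multi-agent systems, signal temporal logic, assume-guarantee contracts, prescribed performance control, forward completeness.

## I. Introduction

Multi-agent systems are increasingly asked to meet requirements with deadlines, such as reaching a formation in time and then keeping it. Signal temporal logic (STL) [1] expresses such requirements on continuous-time signals. A fragment of STL can be enforced without discretization by prescribed performance control (PPC) [2], since it suffices to confine a robustness function to a shrinking interval [3].

The problem is harder when the agents are dynamically coupled and each has its own task involving other agents. Liu, Saoud, and Dimarogonas [4] proposed a closed-form distributed controller for this setting. Their main theorem [4, Theorem 22] states that every agent then satisfies a local assume-guarantee contract *uniformly strongly*. It requires input matrices of full row rank, acyclic task dependencies, well-posed concave robustness functions with a nonvanishing partial gradient, and an admissible initial state. Satisfaction of the global task follows by compositional reasoning [4, Corollary 24].

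Our aim is a simpler proof of both results, for the same controller and with no added hypothesis. The domain of the gradient condition, left implicit in [4], is made precise in Remark 6. The idea is that acyclicity lets the agents choose, one after another, an input $v$ that freezes all the normalized errors. This input has no singularity at the boundary of the prescribed region. If $V$ is half the sum of the squared transformed errors and $u$ is the actual input, then

$$\dot V=u^\top(v-u)\le \tfrac14\|v\|^2 .$$

Hence $V$ stays bounded on bounded time intervals, and the boundary is never reached.

**Related work:** The single-task result [3, Theorem 1] has a short scalar proof, but it concerns a different control law and a single error. The results in [5] require collaborating agents to share a task, and those in [6] treat non-collaborative tasks. The proof in [4] combines the contract framework of [7] with a Lyapunov argument inspired by [8]. Observer-based extensions appear in [9], [10]. We know of no earlier simplification of the proof in [4].

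Several of our ingredients are known. The function $V$, and the observation that acyclicity gives a triangular structure, come from [4]. Assigning output derivatives by a right inverse is standard in input-output linearization [11]. Completing a square against a gradient feedback is the damping argument of [12], [13]. Growth bounds are a classical test for forward completeness [14]. Continuation of maximal solutions is routine in PPC [3], and horizon-dependent bounds are used for funnel control in, e.g., [15]. What we add is the use of the freezing input as a point of comparison, which turns the drift, the couplings, and the motion of the boundaries into one matched disturbance.

This shortens the argument of [4] in three places:

- *Invariance.* The original proof bounds a Gram matrix and a Jacobian from below to obtain $\dot V\le-\kappa V+\eta(t)$. It then bounds $\eta$ term by term for all time, and ends with a two-case analysis of $1-e^{-V}$. We replace these steps by one recursion and one identity.
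- *Local contracts.* The original proof enlarges the assumption sets, proves weak satisfaction of the enlarged contracts, and upgrades it using uniform continuity. We need none of these steps, because the guarantees hold for every continuous internal input.
- *Global task.* We apply the same estimate to the whole network, which also proves that solutions exist for all time. The composition theorems of [4], which concern general contracts, are neither used nor reproved.

The only outside result used is the existence and continuation theorem for ordinary differential equations, stated in Appendix A.

## II. Preliminaries and Problem Formulation

**Notation:** The Euclidean norm is $\|\cdot\|$. For a function $\rho$ of a stacked state $x$, the column vectors $\nabla\rho$ and $\nabla_i\rho$ are its gradients in $x$ and in the block $x_i$. The graph of a signal $x$ is the set of points $(t,x(t))$.

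### A. Signal temporal logic

Each agent $i\in I=\{1,\dots,N\}$ has a task $\phi_i$ of one of the forms

$$G_{[a,b]}\psi_i,\qquad F_{[a,b]}\psi_i,\qquad F_{[\underline a,\underline b]}G_{[\bar a,\bar b]}\psi_i ,$$

where $\psi_i$ is a conjunction of possibly negated predicates on the agents' states. The first form requires $\psi_i$ throughout $[a,b]$, and the second requires it at some time in $[a,b]$. The third requires it throughout $[t_1+\bar a,t_1+\bar b]$ for some $t_1\in[\underline a,\underline b]$.

As in [4], $\psi_i$ comes with a continuously differentiable *robustness function* $\rho_i$ such that $\psi_i$ holds wherever $\rho_i>0$. For the three forms, respectively, fix

$$t_i^*=a,\qquad t_i^*\in[a,b],\qquad t_i^*\in[\underline a+\bar a,\ \underline b+\bar a].$$

Taking $t_1=t_i^*-\bar a$ in the third case, we see that in all cases

$$\rho_i(x(t))>0\ \text{ for all }t\ge t_i^*\quad\Longrightarrow\quad x\text{ satisfies }\phi_i . \tag{1}$$

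### B. Multi-agent systems and interaction topologies

Agent $\Sigma_i$ obeys

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+h_i(w_i), \tag{2}$$

with state $x_i\in\mathbb R^{n_i}$, control input $u_i\in\mathbb R^{m_i}$, and internal input $w_i\in\mathbb R^{p_i}$.

**Assumption 1.** The maps $f_i,g_i,h_i$ are continuous, and $g_i(x_i)$ has full row rank for every $x_i$.

In the network $\Sigma$, each $w_i$ stacks the states of the agents that are dynamically coupled to $\Sigma_i$. The coupling pattern is arbitrary. Each agent is taken to have access to the states appearing in its control law.

The *task dependency graph* has an edge $(i,j)$, $j\ne i$, whenever $\rho_i$ depends on $x_j$.

**Assumption 2.** The task dependency graph has no directed cycle.

We may therefore number the agents so that

$$\nabla_j\rho_i\equiv0\quad\text{whenever } j>i. \tag{3}$$

### C. Problem statement

**Problem 3.** Show that the controller of [4], recalled in (9), enforces the local contract of every agent and makes $\Sigma$ satisfy $\bar\phi=\bigwedge_{i\in I}\phi_i$.

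Section III defines the contracts. Section IV gives the remaining hypotheses and solves the problem, and Section V presents two examples. All proofs are in Appendix B.

## III. Assume-Guarantee Contracts

### A. Clusters of agents

A *cluster* is a weakly connected component of the task dependency graph. Throughout, $S$ denotes either a cluster or the whole set $I$. In both cases the functions $\rho_i$, $i\in S$, depend only on agents in $S$. Stacking (2) over $S$ gives

$$\dot x=d(x,w)+g(x)u, \tag{4}$$

where $d$ has blocks $f_i(x_i)+h_i(w_i)$ and $g=\operatorname{diag}(g_i(x_i))_{i\in S}$. We write $U_S$ and $W_S$ for the Euclidean spaces of the stacked inputs $u$ and $w$. Following [4], a *trajectory* is a uniformly continuous pair $(x,w)$ satisfying (4) on $\mathbb R_{\ge0}$.

### B. From STL tasks to contracts

For each agent, fix a constant $\rho_i^{\max}$ and a performance function

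$$\gamma_i(t)=(\gamma_i^0-\gamma_i^\infty)e^{-l_it}+\gamma_i^\infty,\qquad \gamma_i^0\ge\gamma_i^\infty>0,\quad l_i\ge0 .$$

The *guarantee* of agent $i$ at time $t$ is

$$G_i(t)=\{x:\ \rho_i^{\max}-\gamma_i(t)<\rho_i(x)<\rho_i^{\max}\}. \tag{5}$$

The parameter rules of [3] and [4, Remark 23] arrange that

$$\rho_i^{\max}-\gamma_i(t_i^*)\ge r_i>0 \tag{6}$$

for a chosen margin $r_i$. We use (6) only to pass from the guarantees to the STL tasks.

**Definition 4** (Contracts [4]). A contract $\mathcal C_i=(A_i,G_i)$ consists of assumption sets $A_i(t)\subseteq\mathbb R^{p_i}$ and the guarantees (5). The agent satisfies it *uniformly strongly*, written $\Sigma_i\models_{us}\mathcal C_i$, if each closed-loop trajectory of its cluster admits $\delta_i>0$ such that, for every $t\ge0$,

$$w_i(s)\in A_i(s)\ \ \forall s\in[0,t]\quad\Longrightarrow\quad x(s)\in G_i(s)\ \ \forall s\in[0,t+\delta_i].$$

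The network satisfies the *global contract* if each of its closed-loop trajectories has $x(t)\in G_i(t)$ for all $i\in I$ and $t\ge0$.

In [4], $A_i$ asks the agents that supply $w_i$ to respect their own guarantees. Our results hold for every choice of $A_i$.

## IV. Distributed Controller Analysis

We first treat one cluster driven by arbitrary continuous internal inputs, and then the network.

### A. Local controllers

Define the prescribed region and the closure of its initial section by

$$\Omega_S=\Big\{(t,x):t\ge0,\ x\in\bigcap_{i\in S}G_i(t)\Big\},\qquad K_S=\overline{\bigcap_{i\in S}G_i(0)} .$$

The set $\Omega_S$ is relatively open in $\{t\ge0\}$. Since each $\gamma_i$ is nonincreasing,

$$(t,x)\in\Omega_S\quad\Longrightarrow\quad x\in K_S. \tag{7}$$

The normalized error $\hat e_i=(\rho_i(x)-\rho_i^{\max})/\gamma_i(t)$ lies in $(-1,0)$ exactly when $x\in G_i(t)$. There we define the transformed error and its normalized Jacobian by

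$$\epsilon_i=\ln\frac{1+\hat e_i}{-\hat e_i},\qquad \mathcal J_i=\frac{-1}{\gamma_i\,\hat e_i(1+\hat e_i)} .$$

Then $\hat e_i=-1/(1+e^{\epsilon_i})$, and the chain rule gives

$$\dot\epsilon_i=\mathcal J_i\big(\nabla\rho_i^\top\dot x-\dot\gamma_i\hat e_i\big). \tag{8}$$

The controller of [4] is

$$u_i=-g_i(x_i)^\top\sum_{j\in S}\mathcal J_j\,\epsilon_j\,\nabla_i\rho_j(x), \tag{9}$$

where $S$ is the cluster of $i$. Taking $S=I$ gives the same law, because $\nabla_i\rho_j=0$ across clusters.

The law (9) is defined only on $\Omega_S$. A *closed-loop solution* on $[0,T)$ is a solution of (4), (9) whose graph lies in $\Omega_S$. A *closed-loop trajectory* is a trajectory from the given initial state that obeys (9) while in $\Omega_S$, with any input elsewhere. Thus the guarantees are not built into the notion of a trajectory.

**Assumption 5.** (i) The set $K_S$ is bounded. (ii) For every $i\in S$, the vector $\nabla_i\rho_i$ is nonzero on $K_S$.

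**Remark 6** (Relation to the hypotheses of [4]). Assumption 1 weakens the local Lipschitz continuity required in [4] to continuity, and Assumption 2 is unchanged. Assumption 5(i) follows from well-posedness [4, Assumption 18], by which a lower bound on $\rho_i$ bounds the states involved in $\phi_i$, including $x_i$. We do not need concavity.

Assumption 5(ii) is the condition $\nabla_i\rho_i\ne0$ of [4, Assumption 20], which is stated there without a domain. It cannot hold where $\rho_i$ attains its maximum $\rho_i^{\mathrm{opt}}$. In [4, Remark 21], and explicitly in [9, Assumption 19], the gradient is taken to vanish only there. This implies Assumption 5(ii), since $\rho_i\le\rho_i^{\max}$ on $K_S$ and [4, Theorem 22] assumes $\rho_i^{\max}<\rho_i^{\mathrm{opt}}$. See also Remark 10.

The first step is that the agents can assign any rates of change to their robustness functions.

**Lemma 7** (Comparison input). Under Assumptions 1, 2, and 5, there is a continuous map $v:K_S\times W_S\times\mathbb R^{S}\to U_S$ such that

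$$\nabla\rho_i(x)^\top\big(d(x,w)+g(x)\,v(x,w,c)\big)=c_i\qquad\text{for all }i\in S. \tag{10}$$

By (8), the rates $c_i=\dot\gamma_i\hat e_i$ freeze all the errors. The input $v$ serves only in the analysis, and no agent has to compute it. Comparing it with (9) gives the second step.

**Proposition 8** (No exit in finite time). Let Assumptions 1, 2, and 5 hold. If $x$ is a closed-loop solution on $[0,T)$ with $T<\infty$, and $w$ is continuous and bounded on $[0,T)$, then the graph of $x$ lies in a compact subset of $\Omega_S$.

The main result follows. Its part (ii) contains [4, Theorem 22].

**Theorem 9.** Let $S$ be a cluster satisfying Assumptions 1, 2, and 5. Suppose that $x(0)\in G_i(0)$ for all $i\in S$ and that all agents in $S$ apply (9). Then:

1. (i) For every continuous $w:\mathbb R_{\ge0}\to W_S$, a closed-loop solution exists, and every maximal one is defined on $\mathbb R_{\ge0}$.
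2. (ii) Every closed-loop trajectory has $x(t)\in G_i(t)$ for all $i\in S$ and $t\ge0$. In particular, $\Sigma_i\models_{us}\mathcal C_i$ for all $i\in S$, whatever the sets $A_i$.

**Remark 10.** Acyclicity and the gradient condition serve only to produce a bounded solution $v$ of (10). The proof in [4] instead draws from them a constant $\alpha>0$ with $MM^\top\succeq\alpha\,\mathrm{Id}$ along the solution, where $M$ has rows $\nabla\rho_i^\top g$. If that bound is taken as the hypothesis, put

$$v=M^\top(MM^\top)^{-1}y,\qquad y_i=c_i-\nabla\rho_i^\top d .$$

Then (10) holds and $\|v\|^2\le\|y\|^2/\alpha$, and the rest of our proof is unchanged. It therefore covers every reading of the gradient condition that yields the bound used in [4].

### B. Global task satisfaction

In the network, $w$ consists of components of $x$, so it is bounded by (7). Proposition 8 therefore applies directly with $S=I$, and we recover [4, Corollary 24].

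**Corollary 11.** Suppose that every cluster satisfies the hypotheses of Theorem 9. Then, for any coupling pattern, the network has a closed-loop solution, every maximal one is defined on $\mathbb R_{\ge0}$, and the global contract is satisfied. If (6) holds for all $i$, then every maximal solution and every closed-loop trajectory satisfies $\bar\phi$.

None of the results above needs a bound that is uniform in time. The proof in [4] does provide one, and here it comes from changing the rates $c_i$.

**Proposition 12.** Let Assumptions 1, 2, and 5 hold, and let $x$ be a closed-loop solution on $\mathbb R_{\ge0}$ with $w$ continuous and bounded. Then $u$, $\dot x$, and all $\epsilon_i$ are bounded. In particular, the maximal solutions in Corollary 11 are uniformly continuous, and hence are trajectories.

## V. Case Study

Consider two scalar agents satisfying Assumption 1, with tasks $G_{[2,10]}(\rho_i\ge0)$ and

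$$\rho_1=1-x_1^2,\qquad \rho_i^{\max}=\tfrac12,\qquad \gamma_i(t)=\tfrac54e^{-t}+\tfrac14 .$$

The initial region is $-1<\rho_i<\frac12$, and (6) holds with $t_i^*=2$ and $r_i=\frac1{20}$. In both examples $\rho_2$ depends on $x_1$ and $x_2$, so the task graph is acyclic.

### A. A leader and a follower

Let $\rho_2=1-(x_2-x_1)^2-x_1^2/8$ and $x(0)=(1,2)$, where $(\rho_1,\rho_2)=(0,-\frac18)$. On $K_I$ we have

$$\tfrac12\le x_1^2\le2,\qquad \tfrac14\le(x_2-x_1)^2\le2 .$$

Thus $K_I$ is bounded, and neither $\nabla_1\rho_1=-2x_1$ nor $\nabla_2\rho_2=-2(x_2-x_1)$ vanishes on it. By Corollary 11, the law (9) enforces both tasks for all continuous drifts and couplings.

### B. Conflicting tasks

Let $\rho_2=1-x_2^2-(x_1-2)^2$ and $x(0)=(1,\frac12)$, where $(\rho_1,\rho_2)=(0,-\frac14)$. Both functions are concave and well-posed, with maximum $1>\rho_i^{\max}$. However, $\rho_1>0$ forces $x_1<1$, while $\rho_2>0$ forces $x_1>1$. Hence $G_1(2)\cap G_2(2)$ is empty, and no controller can keep both guarantees.

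The hypothesis that fails is Assumption 5(ii), since $\nabla_2\rho_2=0$ at $(1,0)\in K_I$. For collaborative tasks, the gradient condition therefore does not follow from concavity and $\rho_i^{\max}<\rho_i^{\mathrm{opt}}$, although [4, Remark 21] suggests that it does. Those properties keep only the full gradient from vanishing. The condition must be assumed, as it is both in [4, Theorem 22] and here.

## VI. Conclusions

For acyclic task dependencies, and under the rank, boundedness, and gradient conditions above, we reproved the main theorem of [4] and its global corollary. A triangular recursion gives an input that freezes the errors, and a completed square compares the actual controller with it. The argument also shows that the guarantees need no assumption on the internal inputs beyond continuity, and that closed-loop solutions exist for all time.

## Appendix

### A. Existence and continuation of solutions

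We use the following standard fact [16, Ch. II, Theorems 2.1 and 3.1].

*Let $\Omega$ be relatively open in $\mathbb R_{\ge0}\times\mathbb R^n$, let $H:\Omega\to\mathbb R^n$ be continuous, and let $(0,x^0)\in\Omega$. Then $\dot x=H(t,x)$, $x(0)=x^0$, has a solution, and every solution extends to a maximal one on some interval $[0,T)$. If $T<\infty$, then no compact subset of $\Omega$ contains the graph of that maximal solution.*

The cited statements concern open domains. They apply after setting $H(t,x)=H(0,x)$ for $t<0$ and $(0,x)\in\Omega$. Uniqueness is not needed.

### B. Proofs

**Proof of Lemma 7.** Put $q_{ij}=g_j^\top\nabla_j\rho_i$, with all indices in $S$. By (3), the $i$th equation in (10) reads

$$\nabla\rho_i^\top d+\sum_{j\le i}q_{ij}^\top v_j=c_i .$$

Since $g_i^\top$ is injective, Assumption 5(ii) gives $q_{ii}\neq0$ on $K_S$. In increasing order of $i$, define

$$v_i=\frac{q_{ii}}{\|q_{ii}\|^2}\Big(c_i-\nabla\rho_i^\top d-\sum_{j<i}q_{ij}^\top v_j\Big).$$

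Each $v_i$ is continuous in $(x,w,c)$ and solves the $i$th equation. ∎

**Proof of Proposition 8.** Along the solution, put $c_i=\dot\gamma_i\hat e_i$ and $v=v(x,w,c)$. The state lies in the compact set $K_S$ by (7), the input $w$ is bounded, and $|c_i|\le l_i\gamma_i^0$. By continuity of the map in Lemma 7, there is a constant $B$ with $\|v\|\le B$ on $[0,T)$.

Substituting (4) and (10) into (8) gives

$$\dot\epsilon_i=\mathcal J_i\,\nabla\rho_i^\top g\,(u-v). \tag{11}$$

In stacked form, (9) says that $u^\top=-\sum_{i\in S}\epsilon_i\mathcal J_i\nabla\rho_i^\top g$. Hence $V=\frac12\sum_{i\in S}\epsilon_i^2$ satisfies

$$\dot V=u^\top(v-u)=\tfrac14\|v\|^2-\big\|u-\tfrac12v\big\|^2\le\tfrac14B^2 . \tag{12}$$

Thus $V\le V(0)+B^2T/4$, and each $\epsilon_i$ is bounded on $[0,T)$. Since $\hat e_i=-1/(1+e^{\epsilon_i})$, there is $\theta>0$ such that the graph of $x$ lies in

$$\{(t,x)\in[0,T]\times K_S:\ -1+\theta\le\hat e_i(t,x)\le-\theta\ \text{ for all } i\in S\}.$$

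This set is compact and contained in $\Omega_S$. ∎

**Proof of Theorem 9.** A continuous $w$ on $\mathbb R_{\ge0}$ is bounded on bounded intervals, so Proposition 8 applies for every finite $T$.

(i) The closed-loop vector field is continuous on $\Omega_S$. Appendix A gives a solution, and together with Proposition 8 it excludes a finite maximal time.

(ii) Suppose that a closed-loop trajectory leaves $\Omega_S$. Since $\Omega_S$ is relatively open and contains $(0,x(0))$, there is a first time $T>0$ with $(T,x(T))\notin\Omega_S$. By Proposition 8, the graph over $[0,T)$ lies in a compact subset of $\Omega_S$. By continuity, so does $(T,x(T))$, a contradiction. The guarantees therefore hold at all times, and Definition 4 is met with any $\delta_i>0$. ∎

**Proof of Corollary 11.** The set $K_I$ is the product of the sets $K_S$ over the clusters, so Assumption 5 holds for $S=I$. The network's closed-loop vector field is continuous on $\Omega_I$. Along any closed-loop solution, $w$ consists of components of $x\in K_I$ and is therefore bounded. Appendix A and Proposition 8 show that solutions exist and that maximal ones are defined on $\mathbb R_{\ge0}$.

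A closed-loop trajectory of the network restricts to one of each cluster, so Theorem 9(ii) gives the global contract. Finally, along a maximal solution or a closed-loop trajectory, (5) and (6) give

$$\rho_i(x(t))>\rho_i^{\max}-\gamma_i(t)\ge r_i>0\qquad\text{for } t\ge t_i^* .$$

By (1), every $\phi_i$ is satisfied. ∎

**Proof of Proposition 12.** Repeat the proof of Proposition 8 with $c_i=\dot\gamma_i\hat e_i-\epsilon_i/\mathcal J_i$. Since

$$\mathcal J_i=\frac{2+2\cosh\epsilon_i}{\gamma_i}, \tag{13}$$

we have $|\epsilon_i|/\mathcal J_i\le\gamma_i^0$. Thus $c$ is bounded, and $\|v\|\le B$ on all of $\mathbb R_{\ge0}$ for some $B$. The right side of (11) gains the term $-\epsilon_i$, so (12) becomes $\dot V\le-2V+B^2/4$. It follows that $V\le\max\{V(0),B^2/8\}$.

By (13) and $\gamma_i\ge\gamma_i^\infty$, each $\mathcal J_i$ is then bounded. Since $x\in K_S$ and $w$ is bounded, (9) and (4) show that $u$ and $\dot x$ are bounded. In the network, $x$ and $w$ are therefore Lipschitz. ∎
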